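# How Many Posterior Draws? The Monte Carlo Penalized MLE in Finite Normal Mixtures

Claude

*Autonomous unpublished manuscript*

Ishwaran and James (2002) estimate a finite normal mixture by drawing $M$ times from a Dirichlet process posterior, deleting the unoccupied atoms, and keeping the draw with the best BIC score. We ask how large $M$ should be. We treat univariate mixtures with unequal variances, independent posterior draws, fixed hyperparameters, and truncation levels growing faster than $\log^2 n$. The true number of components is recovered in a window of values of $M$, whose exponents we determine. The window opens at $n^a$, where $a$ is explicit and is zero when the mass parameter has a gamma prior.

Suppose the variance prior is uniform on an interval containing the true variances, and the prior for the means is sufficiently diffuse. The original penalty then gives an efficient estimator up to $n^{a+2}$ draws, and exactly one spurious component for every larger power of $n$. If the penalty also counts the variances, the window extends to $n^{a+3}$. It is followed by a range in which the probability of a correct answer tends to the universal constant $\exp\{-9\sqrt3/(4e^3)\}\approx0.824$. With an inverse gamma prior and truncation level $n^{o(1)}$, the two upper limits become $\exp(n^2)$ and $\exp(n^3)$.

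**Key Words:** BIC; Dirichlet process; Marginal likelihood; Order selection; Spurious maximizer; Variance prior.

## 1. INTRODUCTION

A Dirichlet process posterior (Ferguson 1973) does not directly supply a finite mixture as a point estimate. Ishwaran and James (2002, sec. 3) obtained one by using the posterior to generate candidates and a penalized likelihood to choose among them. They called the result a Monte Carlo penalized MLE, and used a long run to bring it near the optimal penalized value. In the same article they proposed a uniform prior for the component variances as an automatic alternative to the inverse gamma.

With unequal variances there is no optimal value to approach, because a narrow component placed on an observation makes the likelihood arbitrarily large (Day 1969). The run length therefore acts as a smoothing parameter. A short run may contain no draw with few enough atoms, while a long run contains spikes. This article locates the run lengths in between and shows how they depend on the variance prior.

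### 1.1 DESCRIPTION OF THE MODEL AND THE ESTIMATOR

Write $\phi(x|z)$ for the normal density with mean and variance $z=(\mu,\tau)$, and $f_Q=\int\phi(\cdot|z)\,Q(dz)$. The data $\mathbf X=(X_1,\dots,X_n)$ are iid from $f_0=f_{Q_0}$, where $Q_0=\sum_{j\le d}p_{j,0}\delta_{z_{j,0}}$ has $d$ distinct atoms with positive weights. Let $\tau_*$ be the largest true variance, and put $L=\log n$.

The fitted model is

$$
(X_i|P,\mathbf K)\overset{\rm ind}{\sim}\phi(\cdot|Z_{K_i}),\qquad
(K_i|P)\overset{\rm iid}{\sim}\sum_{j\le N}p_j\delta_j,\qquad
P=\sum_{j\le N}p_j\delta_{Z_j}.
$$

Here $p_j=V_j\prod_{i<j}(1-V_i)$, with $V_j$ iid $\mathrm{Beta}(1,\alpha)$ for $j<N$ and $V_N=1$. The atoms $Z_j=(\mu_j,\tau_j)$ have the prior

$$
(\mu_j|\theta)\overset{\rm iid}{\sim}\mathrm N(\theta,\sigma_\mu),\qquad \theta\sim \mathrm N(0,A),\qquad \tau_j\overset{\rm iid}{\sim}G.
$$

We assume throughout that:

- $G$ is either $\mathrm{Uniform}[0,T]$ with $T>\tau_*$, or an inverse gamma distribution;
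- $\alpha$ is either fixed or has a gamma prior;
- the hyperparameters do not depend on $n$ or on the data;
- $N/L^2\to\infty$, with $N=\infty$ allowed.

Given a posterior draw of $(P,\mathbf K)$, delete the atoms that no $K_i$ selects and renormalize. We call the resulting measure $\widetilde P$ a *draw*. Let $k(Q)$ be the number of atoms of $Q$. From $M=M_n$ draws, independent given the data, the estimator $\widehat Q$ is the one maximizing

$$
\sum_{i=1}^n\log f_Q(X_i)-\lambda\,k(Q)\log n. \tag{1.1}
$$

Put $\widehat d=k(\widehat Q)$. We consider $\lambda=1$, the penalty given by Ishwaran and James, and $\lambda=3/2$, the BIC penalty that also counts one variance per component.

Let $\widehat\zeta\in\mathbb R^{3d-1}$ be the consistent local MLE in the model with $d$ known. We call $\widehat Q$ *efficient* if $\Pr(\widehat d=d)\to1$ and its parameter vector, after relabeling, is $\widehat\zeta+o_P(n^{-1/2})$. Probabilities refer to the data and the draws together.

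### 1.2 OUTLINE AND GOALS OF THE ARTICLE

For fixed $\alpha$, the number of clusters in a single draw is inconsistent for $d$ (Miller and Harrison 2014). A prior on $\alpha$ restores consistency in certain models (Ascolani, Lijoi, Rebaudo, and Zanella 2023). So does merging and truncating atoms under suitable identifiability conditions (Guha, Ho, and Nguyen 2021). The closest posterior analysis is by Ascolani (2026), for location mixtures with a compact parameter set. He gives an explicit polynomial lower bound for the marginal likelihood and, for large $\alpha$, shows that the number of clusters has order $\log n$. An upper bound for the marginal likelihood, with an unspecified exponent, is due to Hairault, Robert, and Rousseau (2022).

For exactly maximized likelihoods, BIC was shown to be consistent by Keribin (2000) under compactness, and by Gassiat and van Handel (2013) for location mixtures of unbounded order. See also Nguyen and Nguyen (2025). Chen, Tan, and Zhang (2008) control small variances by penalizing them.

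These results describe typical draws or regularized maximizers. The best of $M$ draws depends instead on posterior events of probability about $1/M$, in a model with unbounded likelihood. To our knowledge its behavior has not been determined before. Section 2 gives the results, Section 3 gives the estimates behind them, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. CHOOSING THE NUMBER OF DRAWS

Let $\alpha_0=\alpha$ when $\alpha$ is fixed, and $\alpha_0=0$ when it has a gamma prior. Define

$$
\rho=\int\min\Big(\frac12,\frac{\tau_*}{\tau}\Big)G(d\tau),\qquad a=\alpha_0\rho .
$$

Under the uniform prior, $\rho=1/2$ if $T\le2\tau_*$. Otherwise $\rho=(\tau_*/T)\{1+\log(T/(2\tau_*))\}$.

### 2.1 SHORT RUNS

**Theorem 1.** *Let $\alpha$ be fixed, let $G$ be either variance prior, and suppose $\log M/\log n\to\beta\in[0,a)$. Then $\widehat d/\log n$ converges in probability to the unique $x\in(0,a]$ satisfying*

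$$
x\log(x/a)-x+a=\beta .
$$

Thus lengthening a short run removes a fraction of the surplus atoms, but their number still diverges.

### 2.2 THE UNIFORM PRIOR

Let $v=\sigma_\mu+(d/\sigma_\mu+1/A)^{-1}$ be the prior variance of one mean given $d$ others. Put

$$
\kappa=\frac{\tau_*}{v},\qquad \omega=\frac{9\sqrt3}{4e^3}.
$$

**Theorem 2.** *Let $G$ be uniform and $\sigma_\mu\ge\tau_*$. Suppose $\log M/\log n\to a+B$ with $0<B<\infty$.*

*(a) If $B<2\lambda$, then $\widehat Q$ is efficient.*

*(b) If $\lambda=3/2$ and $3<B<3+\kappa/4$, then*

$$
\Pr(\widehat d=d)\to e^{-\omega}\approx0.824,\qquad \Pr(\widehat d=d+1)\to1-e^{-\omega}.
$$

*(c) If $\lambda=1$ and $B>2$, or if $\lambda=3/2$ and $B>3+\kappa/4$, then $\Pr(\widehat d=d+1)\to1$. The smallest variance in $\widehat Q$ is at most $n^{-2\lambda+o_P(1)}$.*

The constant in (b) depends on neither $Q_0$ nor the hyperparameters. It is the limiting probability that no three observations are close enough to justify a component of their own under BIC.

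With the original penalty and a gamma prior on $\alpha$, the window closes at $n^2$ draws. For a sample the size of the galaxy data, $n^2=82^2=6{,}724$, whereas Ishwaran and James used 25,000 iterations for their stamp data. This comparison is only indicative, since the theorem ignores subpolynomial factors and assumes independent draws.

A variance penalty, in the spirit of Chen, Tan, and Zhang (2008), removes the upper limit for runs of polynomial length. Define

$$
S(Q)=\frac12\sum_{j\le k(Q)}\log^+(1/\tau_j).
$$

**Corollary 1.** *In the setting of Theorem 2, subtract $S(Q)$ from (1.1). The resulting estimator is efficient for every $B\in(0,\infty)$.*

### 2.3 THE INVERSE GAMMA PRIOR

**Theorem 3.** *Let $G$ be inverse gamma, and suppose also that $\log N=o(\log n)$.*

*(a) If $n^{a+\delta}\le M\le\exp(n^{2\lambda-\delta})$ for some $\delta>0$, then $\widehat Q$ is efficient.*

*(b) If $\log\log M/\log n\to\gamma\in(2\lambda,\infty)$, then $\widehat d/N\to1$ in probability.*

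The two priors fail differently. The uniform prior fails after polynomially many draws and adds one atom. The inverse gamma prior tolerates far longer runs, and then fills almost the whole truncation.

## 3. LIKELIHOOD GAIN AND POSTERIOR COST

For $f\ge0$ write $\ell(f)=\sum_i\log\{f(X_i)/f_0(X_i)\}$, and put $\ell(Q)=\ell(f_Q)$. Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The first estimate limits what narrow components can gain.

**Proposition 1.** *There is a constant $C$ such that, with probability tending to one, every finitely supported $Q$ satisfies*

$$
\ell(Q)\le S(Q)+Ck(Q)\log W,\qquad \ell(Q)\le CW^7-\tfrac n2h^2(f_Q,f_0),
$$

*where $W=k(Q)+S(Q)+L$.*

The second identifies the normalizing constant of the posterior. Let $m_N$ be the marginal density of the data. Put $R_N=m_N(\mathbf X)/\prod_if_0(X_i)$ and $b=(3d-1)/2$.

**Proposition 2.** *We have $R_N=n^{-b-\alpha_0+a+o_P(1)}$.*

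Informally, these estimates combine as follows. About one draw in $n^a$ has no surplus atoms. Adding a spike with standard deviation $n^{-s}$ gains at most about $s\log n$, and under the uniform prior it costs a further factor $n^{-2s}$ in probability. The spike must have $s\ge\lambda$ to pay its penalty, which suggests the threshold $n^{a+2\lambda}$.

The data must also offer a place for the spike. For $\lambda=1$, clumps of observations in the center of the sample suffice. For $\lambda=3/2$, the best triple gains $\frac32\log n+O_P(1)$, so the outcome is random. A decisive gain first comes from a close pair in the tail, where the prior density of the mean is $n^{-\kappa/4+o(1)}$.

## 4. DISCUSSION

Within its window, the Monte Carlo penalized MLE is asymptotically equivalent to the local MLE with known order. This holds even for fixed $\alpha$, when a typical draw has a diverging number of atoms. Under the uniform prior, however, running longer can make the estimate worse. Corollary 1 gives a correction that requires no change to the sampler.

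The theorems concern independent draws. The lower bound on $\widehat d$ in Theorem 1, and Lemma 2 below, use only the marginal law of a draw, so they also hold for a stationary Gibbs chain. Showing that such a chain finds the favorable draws would require mixing estimates that we have not proved. We also do not treat the boundary exponents, AIC, data-dependent hyperparameters, or the equal variance model used for the stamp data.

## APPENDIX: PROOFS

Constants $c,C>0$ may change from line to line. The abbreviation "whp" means with probability tending to one. We write $\Pi$ for probability under the Bayesian model and $E_0$ for expectation under $f_0$.

### A.1 PRELIMINARIES

**Lemma 1.** *Fix $J$ and small disjoint closed balls $D_j$ centered at the true atoms. There is a $c>0$ such that $\mathcal C=\prod_{j\le d}([c,2]\times D_j)$ contains the true weights and atoms and has the following properties.*

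*(i) A positive measure $\Gamma$ with at most $J$ atoms and $\|f_\Gamma-f_0\|_1\le c$ has $d$ atoms which, with their weights, form a point of $\mathcal C$. We call these atoms principal.*

*(ii) For $y,y'\in\mathcal C$, regarded as measures, $|y-y'|\le C\|f_y-f_{y'}\|_1$.*

**Proof:** For distinct $z$, the functions $x^i\phi(x|z)$, $i=0,1,2$, are linearly independent, as one sees by comparing tails. So $y\mapsto f_y$ is an injective $C^1$ map into $L^1$ with injective derivative. Compactness gives (ii).

For (i), suppose $\Gamma_m$ has at most $J$ atoms and $f_{\Gamma_m}\to f_0$ in $L^1$. Along a subsequence the weights converge, and the atoms converge in $[-\infty,\infty]\times[0,\infty]$. An atom with a boundary limit has density tending to zero almost everywhere. By linear independence, the other limits make up $Q_0$. Hence $\Gamma_m(D_j)\to p_{j,0}$, which gives (i). □

Write $Q_\zeta$ and $f_\zeta$ for the $d$-component model, with true value $\zeta_0$. Its Fisher information is nonsingular by the same linear independence. Standard likelihood theory gives a fixed ball $\Theta$ about $\zeta_0$ on which, whp,

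$$
cn|\zeta-\widehat\zeta|^2\le\widehat\ell-\ell(Q_\zeta)\le Cn|\zeta-\widehat\zeta|^2. \tag{A.1}
$$

Here $\widehat\zeta-\zeta_0=O_P(n^{-1/2})$ and $0\le\widehat\ell=\ell(Q_{\widehat\zeta})=O_P(1)$. Put $\Theta_n=\{\zeta:|\zeta-\widehat\zeta|\le n^{-1/2}/L\}$. We also use

$$
\log f_0(x)=-\frac{x^2}{2\tau_*}+O(1+|x|),\qquad \Big|\log\frac{f_\zeta(x)}{f_0(x)}\Big|\le C|\zeta-\zeta_0|(1+x^2)\quad(\zeta\in\Theta).
$$

The models with truncation $N$ and $\infty$ can be coupled so that $(\widetilde P,\mathbf X)$ agree unless $\max K_i\ge N$. Moreover,

$$
\Pi(\max K_i\ge N)\le nE\Big(\frac{\alpha}{1+\alpha}\Big)^{N-1}\le Cne^{-c\sqrt N}, \tag{A.2}
$$

as follows by splitting at $\alpha=\sqrt N$. For fixed $\alpha$ the bound is $Cne^{-cN}$.

Finally, let $\Phi(g)=\int\min(g^2/f_0,|g|)$. This functional increases with $|g|$. For $f\ge0$ and $t\ge1$, pointwise comparisons give

$$
h^2(f,f_0)\le\Phi(f-f_0)\le6h^2(f,f_0),\quad \Phi(tg)\le t^2\Phi(g),\quad \Phi\Big(\sum_{j\le m}g_j\Big)\le m^2\sum_{j\le m}\Phi(g_j). \tag{A.3}
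$$

### A.2 PROOF OF PROPOSITION 1

We use two published results.

- A nonzero linear combination of $m$ normal densities with distinct variances has at most $2(m-1)$ zeros (Kalai, Moitra, and Valiant 2010).
- A class of $[0,1]$-valued functions of pseudo-dimension at most $V$ contains an $\epsilon$-net of size at most $e(V+1)(2e/\epsilon)^V$, in $L^1$ of any probability measure (Haussler 1995).

We also use Auerbach's observation that a compact spanning subset of a finite-dimensional space contains a basis in which all its members have coordinates in $[-1,1]$. One takes a basis of maximal absolute determinant.

Collapse $\{|x|>L\}$ to one point with unit dominating mass. Whp this point contains no observation. The collapse changes $h^2(f_Q,f_0)$ by $o(1/n)$, uniformly in $Q$.

*Step 1: Linear approximation.* Fix an integer $U\ge L$. Consider an atom with $m=\lfloor\frac12\log^+(1/\tau)\rfloor\le U$. If $m\ge1$ and $|\mu|\le2U$, give it the label $(m,\lfloor\mu e^m\rfloor)$, of level $m$. Otherwise give it a null label, of level zero. There are at most $5Ue^m$ labels of level $m$.

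Write $\phi=(2\pi\tau)^{-1/2}e^{-y}$, where the prefactor is at most $e^{U+1}$. When $y\le40U^2$, the Taylor polynomial of degree $U^3$ approximates $e^{-y}$ within $e^{-U^2/3}$. When $y\ge U^2/3$, zero does so.

For the label $(m,j)$, use the polynomial on $|x-je^{-m}|\le Ue^{-m}$ and zero elsewhere. For the null label, one of the two approximations works on all of $[-L,L]$. Indeed, if $m\ge1$ then $y\ge U^2/2$ there, and if $m=0$ then $\sqrt y$ varies by at most $4U$.

Let $\mathcal F$ be the mixtures with a given list of $k\le U$ labels. Choose the value of each approximation at the collapsed point so that its integral is one. We obtain a space $\mathcal E$ of functions with integral zero, of dimension $D\le U^5$, and a function $r>0$ with $\int r\le e^{-U^2/4}$, such that each $f\in\mathcal F$ satisfies

$$
|f-f_0-g_f|\le r\quad\text{for some }g_f\in\mathcal E.
$$

*Step 2: Localization.* This is a bracketing argument of the kind used by Wong and Shen (1995). Take an Auerbach basis $(e_j)$ from the $L^1$ unit ball of $\mathcal E$. The coordinates of $g_f$ lie in $[-3,3]$. Round them to multiples of $1/(nD)$, and add $f_0+r+(nD)^{-1}\sum|e_j|$.

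This produces at most $(7nD)^D\le e^{U^7}$ functions $\bar f$. Each has integral at most $1+2/n$, and each $f$ is dominated by one of them. For such a pair,

$$
2\log\int\sqrt{\bar ff_0}\le\frac2n-h^2(\bar f,f_0)\le\frac4n-\frac12h^2(f,f_0).
$$

Apply Markov's inequality to $e^{\ell(\bar f)/2}$. Except with probability $e^{-U^7}$,

$$
\ell(f)\le5U^7-\tfrac n2h^2(f,f_0)\quad\text{for all }f\in\mathcal F. \tag{A.4}
$$

On this event $\ell$ is negative outside $\mathcal F'=\{f\in\mathcal F:nh^2(f,f_0)\le10U^7\}$.

*Step 3: A small net.* By (A.3), for $f\in\mathcal F'$ the function $g_f$ lies in the compact set $\mathcal K=\{g\in\mathcal E:\Phi(g)\le U^8/n\}$. Now let $(e_j)$ be an Auerbach basis from $\mathcal K$, and put $w=r+\sum|e_j|$. Then $|f-f_0|\le w$ on $\mathcal F'$, and $\Phi(w)\le U^{24}/n$.

If $\mathcal F$ pseudo-shatters $V$ real points, the two alternating patterns give $f,f'$ whose difference has $V-1$ strict sign changes. Perturbing the variances to make them distinct shows that $V\le4k-1$. Allowing for the collapsed point, the pseudo-dimension is at most $4k$.

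Apply Haussler's bound to the functions $(f-f_0+w)/(2w)$, with $\epsilon=U^{-100}$ and the measure with density proportional to $\min(w^2/f_0,w)$. We obtain $\mathcal N\subset\mathcal F'$ with $\log|\mathcal N|\le Ck\log U$, such that every $f\in\mathcal F'$ has an $f'\in\mathcal N$ with $\Phi(f-f')\le4\epsilon\Phi(w)$. Hence $\Phi(g_f-g_{f'})\le U^{-72}/n$, so $U^{40}(g_f-g_{f'})\in\mathcal K$. Therefore

$$
g_f-g_{f'}=\sum_jc_je_j,\qquad |c_j|\le U^{-40}.
$$

*Step 4: Passing to the net.* Let $e_j'=e_j1\{|e_j|\le f_0\}$ and $e_j''=e_j-e_j'$. Then

$$
f\le f'+\sum_jc_je_j'+r',\qquad r'=2r+U^{-40}\sum_j|e_j''|,\qquad \int r'\le1/n.
$$

Put $\delta=U^{-30}$ and $g=f_0-\delta^{-1}(1-\delta)\sum c_je_j'$. This $g$ is a convex combination of the functions $f_0\pm e_j'/2$, and

$$
(1-\delta)f+\delta g\le f^+:=(1-\delta)f'+\delta f_0+r'. \tag{A.5}
$$

For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Also $\int e_j'=-\int e_j''$. Thus

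$$
E_0\frac{f_0}{f_0\pm e_j'/2}(X_1)\le1+\Phi(e_j).
$$

By Markov's inequality, all $\ell(f_0\pm e_j'/2)$ exceed $-2U^8$, except with probability $2De^{-U^8}$.

There are at most $|\mathcal N|$ functions $f^+$, each with integral at most $1+1/n$. So all $\ell(f^+)$ are at most $t+1+\log|\mathcal N|$, except with probability $e^{-t}$. Concavity of $\ell$ and (A.5) now give $(1-\delta)\ell(f)\le t+2+\log|\mathcal N|$. Hence, for $0\le t\le U^2$, both (A.4) and

$$
\sup_{\mathcal F}\ell\le t+Ck\log U
$$

hold except with probability $2e^{-t}$.

For each list of labels with levels $m_j$ summing to at most $U$, take $t=\sum m_j+6k\log U$. The total failure probability is at most

$$
2\sum_{U\ge L}\sum_{k\ge1}\{5U(U+1)U^{-6}\}^k\to0.
$$

For a given $Q$, choose $U=\lceil W\rceil$ and note that $\sum m_j\le S(Q)$. □

### A.3 PROOF OF PROPOSITION 2

First let $N=\infty$ and $\mathcal B_\varepsilon=\{P:h(f_P,f_0)\le\varepsilon\}$. We prove that

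$$
\Pi(\mathcal B_\varepsilon)=\varepsilon^{3d-1+2\alpha_0(1-\rho)+o(1)}\qquad(\varepsilon\to0). \tag{A.6}
$$

Given $(\alpha,\theta)$, write $P=\Gamma/|\Gamma|$. The points $(w,z)$ of $\Gamma=\sum w\delta_z$ form a Poisson process with intensity $\alpha w^{-1}e^{-w}dw\,H_\theta(dz)$, where $H_\theta=\mathrm N(\theta,\sigma_\mu)\otimes G$. The total mass $|\Gamma|$ is $\mathrm{Gamma}(\alpha,1)$ and independent of $P$. Put $\Lambda=\log(1/\varepsilon)$ and $\xi(\tau)=\max(1,2-2\tau_*/\tau)$, so that $\int\xi\,dG=2(1-\rho)$.

*Lower bound.* Fix $\alpha$ and $|\theta|\le1$. Let $\xi'(z)=\xi(\tau)$ on a large compact set $\mathcal Z\subset\mathbb R\times(0,\infty)$, and $\xi'=2$ elsewhere. Require exactly $d$ points with $w>\varepsilon^{\xi'(z)}$, one within $\varepsilon$ of each $(p_{j,0},z_{j,0})$. This event has probability at least

$$
c\,\varepsilon^{3d+\alpha\int\xi'dH_\theta}.
$$

Independently, with probability tending to one, at most $\Lambda^2$ other points have $w>\varepsilon^2$, and the points with $w\le\varepsilon^2$ have total mass at most $\Lambda\varepsilon^2$.

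Each of these intermediate points has $z\in\mathcal Z$. For small $\delta$, the exponent $q=2/\xi(\tau)-\delta$ lies in $[1,2]$, and

$$
\Phi(w\phi(\cdot|z))\le w^q\int\phi(\cdot|z)^qf_0^{1-q}\le C\varepsilon^{2-2\delta}.
$$

The integral is bounded on $\mathcal Z$ because $q/\tau-(q-1)/\tau_*\ge\delta/(2\tau_*)$.

By (A.3), $h(f_\Gamma,f_0)\le\varepsilon':=\varepsilon^{1-2\delta}$. This implies both $P\in\mathcal B_{2\varepsilon'}$ and $\big||\Gamma|^{1/2}-1\big|\le\varepsilon'$. These two events are independent, and the second has probability $O(\varepsilon')$. Divide by that probability, let $\delta\to0$, and enlarge $\mathcal Z$. This proves the lower bound for fixed $\alpha$. For a gamma prior, integrate over a compact interval of arbitrarily small positive values of $\alpha$.

*Upper bound with many visible atoms.* Fix $\delta\in(0,1/2)$ and put $\eta=\varepsilon^{1-\delta}$. Call an atom of $P$ *visible* if its weight exceeds $\varepsilon^{\xi(\tau)-\delta}$.

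The set $\{|x|>\max_j|\mu_{j,0}|+2\sqrt{\tau_*\Lambda}\}$ has $f_0$-mass at most $\varepsilon^2$. On $\mathcal B_\varepsilon$ it therefore has $f_P$-mass at most $4\varepsilon^2$. A normal law with $\tau>2\tau_*$ gives it mass at least $\varepsilon^{2\tau_*/\tau+o(1)}$, uniformly in $(\mu,\tau)$. So on $\mathcal B_\varepsilon$, every visible atom has $\tau\le2\tau_*$ and weight above $\eta$.

Fix an integer $m$ and put $J=(2m+1)(m+1)$. Suppose there are $J$ such atoms, and condition on everything except their means. On $\mathcal B_\varepsilon$, their contribution to the first $m$ cosine moments,

$$
Y=\sum_{j\le J}p_j\big(e^{-r^2\tau_j/2}\cos r\mu_j\big)_{r=1}^m,
$$

lies in a prescribed cube of side $4\varepsilon$.

For $q(\mu)=\sum_{r\le m}t_r\cos r\mu$, invertibility of a Vandermonde matrix gives $\max_{2\le s\le2m+1}|q^{(s)}(\mu)|\ge c|t|$ for all $\mu$. Van der Corput's lemma (Stein 1993, chap. VIII) states that if $|q^{(s)}|\ge y$ on an interval and $s\ge2$, then on that interval

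$$
\Big|\int e^{iq}\psi\Big|\le C_sy^{-1/s}(\|\psi\|_\infty+\|\psi'\|_1).
$$

Apply it on boundedly many subintervals of $[0,2\pi]$, with $\psi$ the wrapped normal density. We get $|Ee^{iq(\mu)}|\le C|t|^{-1/(2m+1)}$, uniformly in $\theta$.

The characteristic function of $Y$ is therefore bounded by $\min\{1,C(\eta|t|)^{-m-1}\}$, and its density by $C\eta^{-m}$. The part of $\mathcal B_\varepsilon$ with at least $J$ visible atoms thus has probability at most $C\varepsilon^{\delta m}$, whatever the value of $\alpha$. Choose $m$ large enough to make this negligible in (A.6).

*Upper bound with few visible atoms.* Condition on $\theta$ and on $\alpha\le\alpha_1$, for a fixed $\alpha_1$. Intersect the remaining part of $\mathcal B_\varepsilon$ with the independent event $|\Gamma|\in[1-\varepsilon,1]$, whose probability is at least $c\alpha\varepsilon$. Then $\|f_\Gamma-f_0\|_1\le3\varepsilon$, and fewer than $J$ points lie in

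$$
\mathcal V=\{(w,z):w>\varepsilon^{\xi(\tau)-\delta}\}.
$$

The total mass $s$ of the points with $w\le\eta$ satisfies $Ee^{s/\eta}\le e^{2\alpha}$. So $s\le\sqrt\eta$, except with probability $C\alpha e^{-1/\sqrt\eta}$. Outside this exceptional event, Lemma 1(i) supplies $d$ principal points in $\mathcal V$.

By the Mecke formula (Last and Penrose 2017, thm. 4.4), we may bound the probability by integrating these $d$ points against the intensity, with the remaining points distributed as the original process. When the remaining points are fixed, Lemma 1(ii) confines the principal ones to a set of diameter $C\varepsilon$ in $\mathbb R^{3d}$. The set $\mathcal V$ has intensity $\alpha(2-2\rho-\delta)\Lambda+O(1)$. The resulting bound is

$$
C\alpha^d\varepsilon^{3d}\Lambda^J\varepsilon^{\alpha(2-2\rho-\delta)}.
$$

Divide by $c\alpha\varepsilon$. Since $\delta$ is arbitrary, this gives the required bound for fixed $\alpha$. It also handles the part $\alpha\le\alpha_1=16d$ of a gamma prior.

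Under a gamma prior, $|\Gamma|$ has an exponential moment, so we may assume $|\Gamma|\le\varepsilon^{-1/4}$. All points with $w>\varepsilon^{1/4}$ are then visible. For $\alpha>16d$, the probability of fewer than $J$ such points is at most $\varepsilon^{4d+o(1)}$. This completes the proof of (A.6).

*The marginal likelihood.* Take $\varepsilon=n^{-1/2}/L$. The law of $\mathbf X$ under $\Pi(\cdot|\mathcal B_\varepsilon)$ is within $\sqrt n\varepsilon\to0$ of the true law in total variation. Its likelihood ratio therefore tends to one, and $R_\infty\ge\Pi(\mathcal B_\varepsilon)/2$ whp.

For the reverse bound, truncate $P$ at $N_1=\lceil L^3\rceil$ to obtain $P_1$. Outside a set of superpolynomially small prior probability, $S(P_1)\le L^4$ and $\|f_P-f_{P_1}\|_1\le2/n$. On the part where $nh^2(f_{P_1},f_0)>L^{30}$, Proposition 1 gives $\ell(P_1)\le-L^2$. The other part contributes to $R_{N_1}$ an amount with expectation at most $\Pi(\mathcal B_{2L^{15}/\sqrt n})$. The exceptional set contributes an amount with expectation equal to its prior probability.

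Markov's inequality and (A.6) now bound $R_{N_1}$. By (A.2), $E_0|R_{N_1}-R_\infty|$ and $E_0|R_N-R_\infty|$ are smaller than every power of $1/n$. The proposition follows. □

### A.4 WHICH DRAWS OCCUR

For any event $\mathcal A$ concerning $(P,\mathbf K)$ alone,

$$
E_0\{R_N\Pi(\mathcal A|\mathbf X)\}=\Pi(\mathcal A).
$$

This identity is standard in posterior contraction theory (Ghosal, Ghosh, and van der Vaart 2000). Together with Proposition 2, it shows that whp none of the draws falls in $\mathcal A$ if, for some $\delta>0$,

$$
M\,\Pi(\mathcal A)\le n^{-b-\alpha_0+a-\delta}. \tag{A.7}
$$

Similarly, (A.2) and Proposition 2 show that the posteriors of $\widetilde P$ for $N$ and $\infty$ are superpolynomially close in total variation. When $M$ is polynomial in $n$, we may therefore take $N=\infty$.

In that case, put the $k$ occupied atoms in random order. An allocation with positive counts $n_1,\dots,n_k$ has prior probability $\alpha^k\prod(n_j-1)!/\{k!(\alpha)_n\}$, where $(\alpha)_n$ is the rising factorial. Given the allocation, the renormalized weights are $\mathrm{Dirichlet}(n_1,\dots,n_k)$; see Pitman (1996). Multiplying by the likelihood and summing over allocations gives

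$$
R_\infty\,\Pi(\widetilde P\in dQ|\mathbf X)=\frac{\chi_k}{k!}\,e^{\ell(Q)}\,\mathcal O(Q)\,\frac{dp_1\cdots dp_{k-1}}{p_1\cdots p_k}\,H_k(dz). \tag{A.8}
$$

Here $H_k$ is the joint prior of $k$ atoms. The factor $\mathcal O(Q)$ is the probability that all $k$ labels occur when the $X_i$ independently receive label $j$ with probability proportional to $p_j\phi(X_i|z_j)$. For fixed $k$,

$$
\chi_k=E\{\alpha^k(n-1)!/(\alpha)_n\}=n^{-\alpha_0+o(1)}.
$$

When $\mu_1,\dots,\mu_d$ are bounded, their joint density with one more mean $\mu$ is

$$
\exp\{-\mu^2/(2v)+O(1+|\mu|)\}. \tag{A.9}
$$

**Lemma 2.** *(i) If $\log M=O(L)$, then whp all draws have $\max K_i\le CL^2$ and $S\le C(k+L)$. For fixed $\alpha$, they have $\max K_i\le CL$.*

*(ii) In the setting of Theorem 2, fix $J$. Uniformly over the draws with $k\le J$ and $nh^2(f_Q,f_0)\le L^{15}$, we have $2S\le(B+o_P(1))L$. For those with $k=d+1$,*

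$$
2S+\max_j\mu_j^2/(2v)\le(B+o_P(1))L.
$$

**Proof:** Under the prior, $E(e^S|k)\le C^k$. Part (i) follows from this, (A.2) and (A.7).

For (ii), take expectations in (A.8). The quantity $E_0\{e^{\ell(Q)}\mathcal O(Q)\}$ is the probability that $n$ labels drawn from $(p_j)$ include all $k$ values. It is at most $\prod_j\min(1,np_j)$.

Fix the nonprincipal atoms and weights. By Lemma 1, the $3d-1$ free principal coordinates contribute at most $n^{-b+o(1)}$. Each other weight contributes at most $\int_0^1\min(n,1/p)\,dp=1+L$.

Let $Y$ be the left side of either asserted inequality. For every $\delta>0$, the integral of $e^{(1-\delta)Y}$ over the nonprincipal atoms is bounded, by (A.9) and $\int_0^1\tau^{\delta-1}d\tau<\infty$. So the draws in question with $Y>tL$ have prior probability at most $n^{-\alpha_0-b-(1-\delta)t+o(1)}$. Apply (A.7) for any $t>B$. □

For a set $I$ of $j$ observations, define

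$$
\operatorname{gain}(I,x,t)=-j+\sum_{i\in I}\log\frac{j\,\phi(X_i|x,t)}{nf_0(x)}.
$$

**Lemma 3.** *Suppose $\log M/L\to a+B$ with $0<B<\infty$.*

*(i) Under either variance prior, whp some draw equals $Q_\zeta$ with $\zeta\in\Theta_n$.*

*(ii) Let $G$ be uniform. Fix $j\ge1$, $s>0$ and $u\ge0$ with*

$$
j(s-1+u)=s,\qquad 2s+\kappa u<B.
$$

*Suppose $I,x,t$ are chosen from the data, with $|I|=j$, $t=n^{-2s+o_P(1)}$, $x^2=2\tau_*(u+o_P(1))L$, and $|X_i-x|\le2\sqrt t$ for $i\in I$. Then whp some draw has $d+1$ atoms and*

$$
\ell\ge\widehat\ell+\operatorname{gain}(I,x,t)-o_P(1)=(s+o_P(1))L.
$$

*Such $I,x,t$ exist whp.*

**Proof:** On $\Theta_n$ we have $\ell=\widehat\ell+o_P(1)$ by (A.1). Also $\mathcal O\to1$, because each of the observations in $[-1,1]$ takes each label with probability bounded below. By (A.8) and Proposition 2, $\Theta_n$ has posterior probability at least $n^{-a+o_P(1)}$. This proves (i).

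For (ii), consider $Q=(1-p)Q_\zeta+p\delta_{(\mu,\tau)}$ with $\zeta\in\Theta_n$ and

$$
|np/j-1|\le1/L,\qquad |\tau/t-1|\le1/L,\qquad |\mu-x|\le\sqrt t/L.
$$

Keep only the spike at the observations in $I$, and only the other components elsewhere. This gives the stated lower bound on $\ell$.

Again $\mathcal O\to1$. The observations in $I$ take the spike label with probability tending to one, since $s-1+u>0$. The other labels are supplied by the observations in $[-1,1]$ at distance at least $1/2$ from $x$.

In (A.8), up to factors $n^{o_P(1)}$, the likelihood contributes at least $n^s$. The variance contributes $n^{-2s}$, and by (A.9) the mean contributes $n^{-s-\kappa u}$. The posterior probability is therefore at least $n^{-a-2s-\kappa u+o_P(1)}$, and $M$ times this tends to infinity.

It remains to find $I,x,t$. If $j=1$, then $u=1$ and we use the sample maximum. If $j\ge2$, divide a unit interval starting at $\sqrt{2\tau_*uL}$ into bins of length $\sqrt t=n^{-s}e^{L^{3/4}}$. In a Poisson sample of mean size $n/2$, the bin counts are independent. The expected number of bins with at least $j$ observations is

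$$
\exp\{(j-1)L^{3/4}+O(\sqrt L)\}\to\infty.
$$

So whp such a bin exists in the Poisson sample, and hence in the full sample. □

### A.5 PROOFS OF THE MAIN RESULTS

The estimator maximizes $\Psi(Q)=\ell(Q)-\lambda\{k(Q)-d\}L$ over the draws.

**Proof of Theorem 1:** By (A.8), $Z(\alpha)=R_\infty(\alpha)_n/(n-1)!$ is a polynomial in $\alpha$, whose term of degree $k$ is proportional to the posterior probability of $k$ atoms. Apply Proposition 2 at $\alpha$ and at $\alpha e^y$. For every real $y$,

$$
E(e^{yk}|\mathbf X)=Z(\alpha e^y)/Z(\alpha)=n^{a(e^y-1)+o_P(1)}.
$$

Every subsequence has a further subsequence along which the exponents converge almost surely for all rational $y$, and then for all $y$ by convexity. The limit is finite and differentiable. The Gärtner–Ellis theorem (Dembo and Zeitouni 1998, thm. 2.3.6) therefore gives a large deviation principle for $k/L$, with rate equal to its Legendre transform. In particular,

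$$
\Pi(k\le xL|\mathbf X)=n^{-\{x\log(x/a)-x+a\}+o_P(1)},\qquad 0<x<a.
$$

For $x>a$ this probability tends to one. Hence the smallest $k$ among the $M$ draws, divided by $L$, converges to the stated root.

By Lemma 2(i) and Proposition 1, whp all draws have $\max K_i\le C_1L$ and $\ell\le CL\log L$. Fix a set of occupied indices. Summing over allocations into that set gives a likelihood ratio at most $e^{\ell(\widetilde P)}$. Therefore

$$
R_\infty\,\Pi\{\max K_i\le C_1L,\ \ell(\widetilde P)\le-t\,|\,\mathbf X\}\le2^{C_1L}e^{-t}.
$$

Taking $t=CL$ with $C$ large shows that whp all draws have $\ell\ge-CL$. So $\widehat d$ exceeds the smallest $k$ by $O(\log L)$. □

**Proof of Theorem 2:** Lemma 3(i) gives

$$
\Psi(\widehat Q)\ge\widehat\ell-o_P(1). \tag{A.10}
$$

By Lemma 2(i) and Proposition 1, whp

$$
nh^2(f_{\widehat Q},f_0)\le L^{15},\qquad \lambda(\widehat d-d)L\le CL+C\widehat d\log L.
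$$

Thus $\widehat d$ is bounded by a constant, and Lemma 1 gives $\widehat d\ge d$. Lemma 2(ii) and Proposition 1 now yield

$$
\Psi(\widehat Q)\le\{B/2-\lambda(\widehat d-d)+o_P(1)\}L. \tag{A.11}
$$

If $\widehat d=d$, then $\widehat Q=Q_\zeta$ with $\zeta\in\Theta$ by Lemma 1, and so

$$
\Psi(\widehat Q)\le\widehat\ell-cn|\zeta-\widehat\zeta|^2. \tag{A.12}
$$

Part (a) follows from (A.10)–(A.12).

In parts (b) and (c) we have $B>2$ and $\kappa<1$. Lemma 3(ii) with $j=u=1$ gives

$$
\Psi(\widehat Q)\ge\{(B-\kappa)/2-\lambda-o_P(1)\}L.
$$

Comparison with (A.11) shows that whp $\widehat d\le d+1$.

If $\widehat d=d+1$, write $\widehat Q=(1-p)Q_\zeta+p\delta_{(\mu,\tau)}$, with the nonprincipal atom last. Define $\hat s,\hat u$ by $\tau=n^{-2\hat s}$ and $\mu^2=2\tau_*\hat uL$. Then (A.10), Proposition 1 and Lemma 2(ii) give

$$
\hat s\ge\lambda-o_P(1),\qquad 2\hat s+\kappa\hat u\le B+o_P(1). \tag{A.13}
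$$

*Part (c).* For $\lambda=1$, use Lemma 3(ii) with $u=0$ and $s=j/(j-1)$, taking $j$ so large that $2s<B$. For $\lambda=3/2$, use $j=2$, $u$ slightly below $1/4$, and $s=2(1-u)$. In both cases $s>\lambda$, so $\Psi(\widehat Q)\ge cL$ whp. By (A.12), $\widehat d\ne d$. The bound on the variance is contained in (A.13).

*Part (b): the best triple.* For each triple $I$ of observations with diameter at most $1/n$, let $x_I$ be its mean and $t_I=\frac13\sum_I(X_i-x_I)^2$. Put

$$
\Delta_n=\max_I\operatorname{gain}(I,x_I,t_I)-\tfrac32L.
$$

Direct calculation shows that a triple has gain above $\frac32L+y$ exactly when

$$
\sum_{i\in I}(X_i-x_I)^2<r_n(x_I),\qquad r_n(x)=\frac{27e^{-3-2y/3}}{2\pi n^3f_0(x)^2}.
$$

Use the coordinate $\sqrt3\,x_I$ along the diagonal of $\mathbb R^3$. The condition defines a disk of area $\pi r_n(x_I)$ in the orthogonal plane. For a bounded interval $E$, the expected number of these triples with $x_I\in E$ is thus

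$$
(1+o(1))\frac{n^3}{6}\int_E\sqrt3\,\pi r_n(x)f_0(x)^3dx\ \longrightarrow\ \omega e^{-2y/3}\int_Ef_0 .
$$

The same integral over $[-L,L]\setminus E$ bounds the contribution of that set, which is small when $E$ is large.

Disjoint triples are independent. By the Chen–Stein bound (Arratia, Goldstein, and Gordon 1989, thm. 1), the distance of the count from a Poisson law is at most a constant times two sums over overlapping pairs of triples. One is the sum of products of probabilities, which is $O(n^{5-6})$. The other is the sum of joint probabilities of distinct triples, which is $O(n^{5-6}+n^{4-9/2})$. Both vanish, so

$$
\Pr(\Delta_n\le y)\to\exp(-\omega e^{-2y/3}). \tag{A.14}
$$

The same estimates show that the maximizing triple has $x_I=O_P(1)$ and $t_I=n^{-3+o_P(1)}$. Lemma 3(ii) with $(j,s,u)=(3,3/2,0)$ gives $\Psi(\widehat Q)\ge\widehat\ell+\Delta_n-o_P(1)$. By (A.12), $\widehat d=d$ therefore forces $\Delta_n\le o_P(1)$.

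*Part (b): no other spike competes.* Suppose $\widehat d=d+1$. By (A.13), $\hat s$ and $\hat u$ are bounded. The interval $\mu\pm\sqrt\tau$ has fitted mass at least $p/2$ and true mass $O(\sqrt\tau)$. Hence $p\le n^{-1/3}$, and Lemma 1(ii) gives $|\zeta-\zeta_0|\le n^{-1/4}$. In particular, $f_\zeta/f_0\to1$ uniformly on $[-L,L]$.

Let $I$ consist of the $j$ observations within $L\sqrt\tau$ of $\mu$, and put $y_i=p\phi(X_i|\mu,\tau)/f_\zeta(X_i)$. Whp $\min_if_0(X_i)\ge n^{-2}$, so the $y_i$ with $i\notin I$ sum to $o(1)$. By (A.1) and (A.10),

$$
\tfrac32L-o_P(1)\le-(n-j)p+\sum_{i\in I}\log(1+y_i),\qquad y_i\le np\cdot n^{\hat s-1+\hat u+o(1)}\quad(i\in I). \tag{A.15}
$$

Fix $m\ge1$, $s\ge1$ and $u\ge0$. The expected number of $m$-sets of observations lying within $Ln^{-s}$ of some point $x$ with $x^2\ge2\tau_*uL$ is at most $n^{m(1-u)-(m-1)s+o(1)}$. Monotonicity and a finite grid in $(s,u)$ give

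$$
(m-1)\hat s\le m(1-\hat u)+o_P(1)\qquad\text{for }1\le m\le\min(j,4). \tag{A.16}
$$

Since $\hat s\ge3/2-o_P(1)$, this excludes $j\ge4$. For $j\le3$, the quantity $-(n-j)p+j\log(1+np)$ is bounded above. So (A.15) implies $j(\hat s-1+\hat u)\ge3/2-o_P(1)$, and in particular $j\ge1$. Omitting $o_P(1)$ terms, we have:

- If $j=1$, then $\hat u\le1$ and $\hat s\ge5/2-\hat u$. Hence $2\hat s+\kappa\hat u\ge3+\kappa$.
- If $j=2$, then $\hat u\le1/4$ and $\hat s\ge7/4-\hat u$. Hence $2\hat s+\kappa\hat u\ge3+\kappa/4$.

Both cases contradict (A.13). Thus $j=3$, and (A.16) gives $\hat s=3/2+o_P(1)$ and $\hat u=o_P(1)$.

All three $y_i$ exceed $L$, since otherwise the right side of the first inequality in (A.15) would be at most $(1+o_P(1))L$. We may therefore replace $\log(1+y_i)$ by $\log y_i$, and $f_\zeta(X_i)$ by $f_0(x_I)$, with error $o_P(1)$. Maximizing over $p,\mu,\tau$ bounds that right side by $\operatorname{gain}(I,x_I,t_I)+o_P(1)$.

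So $\widehat d=d+1$ forces $\Delta_n\ge-o_P(1)$. The limit in (A.14) is continuous at zero, and part (b) follows. □

**Proof of Corollary 1:** By Lemma 3(i), the selected draw has $\Psi-S\ge\widehat\ell-S(Q_0)-o_P(1)$. Proposition 1 and Lemma 2(i) give $h(f_{\widehat Q},f_0)\to0$ and $\lambda(\widehat d-d)L\le C\widehat d\log L$. Hence $\widehat d\le d$ whp. Lemma 1 then gives $\widehat d=d$ and $S(\widehat Q)\to S(Q_0)$. Efficiency follows from (A.1). □

**Proof of Theorem 3:** Applying Lemma 3(i) to a polynomial number of the draws shows that (A.10) holds in both parts.

Suppose $\log M\le n^{\gamma+o(1)}$ and $\gamma'>\gamma>0$. Since $G(0,t)\le Ce^{-c/t}$, (A.7) shows that whp no draw has a variance below $n^{-\gamma'}$. Then $W=n^{o(1)}$ for every draw. Proposition 1 gives $h(f_{\widehat Q},f_0)\to0$ and

$$
\Psi(\widehat Q)\le\big[\widehat d\{\gamma'/2-\lambda+o(1)\}+\lambda d\big]L. \tag{A.17}
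$$

In part (a), choose $\gamma'<2\lambda$. Then (A.17) bounds $\widehat d$. Lemma 1 gives $\widehat d\ge d$ and $S(\widehat Q)\le(\widehat d-d)\gamma'L/2+C$. A second use of Proposition 1 gives $\widehat d=d$, and (A.1) gives efficiency.

In part (b), take $2\lambda<\gamma''<\gamma$ and $t=n^{-\gamma''}$. Let $x_{d+1},\dots,x_N$ be the $N-d$ largest observations. Since $N=n^{o(1)}$, they satisfy $f_0(x_j)=n^{-1+o_P(1)}$ uniformly in $j$. Consider the measures

$$
P=\Big(1-\sum_{j>d}p_j\Big)Q_\zeta+\sum_{j>d}p_j\delta_{(\mu_j,\tau_j)}
$$

with $\zeta\in\Theta_n$, $p_j\in[1/n,2/n]$, $\tau_j\in[t,2t]$ and $|\mu_j-x_j|\le\sqrt t$. Each satisfies

$$
\ell(P)\ge(N-d)\{\gamma''/2-o_P(1)\}L.
$$

Given $\alpha$, the density of the stick-breaking weights is at least $\alpha^{N-1}p_N^{\alpha-1}$. These measures therefore have prior probability at least $e^{-CN/t}$.

Given such a $P$, all $N$ labels occur with probability at least $n^{-CN}$. To see this, assign $x_j$ to label $j$ for $j>d$, assign $d$ observations in $[-1,1]$ to the first $d$ labels, and use $f_P\le t^{-1/2}$.

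Whp $R_N\le1$, so a draw equals one of these measures with posterior probability at least $e^{-CN/t}$. Since $Me^{-CN/t}\to\infty$, one of them occurs whp. Consequently,

$$
\Psi(\widehat Q)\ge(N-d)\{\gamma''/2-\lambda-o_P(1)\}L.
$$

Compare this with (A.17) and let $\gamma',\gamma''\to\gamma$. As $N\to\infty$ and $\widehat d\le N$, we obtain $\widehat d/N\to1$. □
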